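\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand\D{\mathcal{D}}
\newcommand\K{\mathcal{K}}
\newcommand\X{\mathcal{X}}
\newcommand\HH{\mathcal{H}}
\newcommand\RR{\mathcal{R}}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\pr{\mathbb{P}}
\newcommand\RP{\mathrm{RP}}
\newcommand\GP{\mathrm{GP}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Randomized Priors Reduce Black-Box Optimization to Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pseudo-Bayesian Optimization replaces the Gaussian process (GP) of Bayesian Optimization by a regression method of the user's choice, and obtains uncertainty estimates by refitting that method to randomly perturbed objectives. Its theory gives convergence without a rate, for exact evaluations, under conditions that must be checked method by method. We prove that this ``randomized prior'' device turns \emph{every} regression method into an optimizer whose regret is bounded by its prediction error. Suppose the objective has bounded norm in the reproducing kernel Hilbert space of the prior, and the method learns the perturbed objective from $n$ i.i.d.\ points with $L^1$ error $O(n^{-a})$, $0<a<1$. Then polylogarithmically many calls to the method yield regret $\tilde O(T^{1-a})$, with noisy evaluations and with only logarithmic dependence on the number of candidate points. No linearity, stability or overparameterization is required. On Mat\'ern classes, deep ReLU networks fitted by least squares come arbitrarily close to the minimax regret exponent. Under uniform noise, a nonlinear method attains $\tilde O(T^{d/(\nu+d)})$, which we show is optimal and which is polynomially below the GP guarantees. We also derive rates, optimal for nearest neighbor prediction, for the original noise-free randomized prior algorithm.
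\end{abstract}

\section{Introduction}

Bayesian Optimization (BO) searches for the maximum of an expensive function with the help of a surrogate model. The surrogate has two jobs: to predict the objective, and to indicate where the prediction may be wrong. A Gaussian process (GP) does both, and most regret theory is built on it. For the first job alone there are many alternatives, from local regression to deep networks, with well-understood prediction error. Small prediction error does not by itself make a good optimizer, however. A predictor can be accurate at almost every point and miss the one that matters.

Chen and Lam \cite{chen} proposed \emph{Pseudo-Bayesian Optimization (PseudoBO)} to bring such predictors into the theory. They separate an algorithm into a surrogate predictor (SP), an uncertainty quantifier (UQ) and an acquisition function (AF), and give conditions on each that imply convergence. To equip a general SP with a UQ, they adapt the randomized prior functions of \cite{osband}: subtract a random function $r$ from the labels, fit the SP, and add $r$ back. Their argument shows that the queries fill the domain, so it does not distinguish a good SP from a poor one. They leave open convergence rates, noisy evaluations, and a principled way to pair a UQ with a given SP.

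These questions have a common core. Can one take a regression method, knowing only how well it predicts, and obtain an optimizer that is correspondingly good? Existing reductions from bandits to regression multiply the prediction error by a power of the number of actions, or by a dimension-like complexity of the model class. Existing analyses of randomized priors rely on linear or specially structured SPs.

Our main result, Theorem \ref{thm:main}, gives such a reduction with logarithmic overhead. It rests on two observations. First, the error of a randomized prior fit equals the error that the SP makes on $f-r$. If the laws of $f-r$ and $r-f$ are hard to tell apart, an SP that treats the two signs alike must overestimate about as often as it underestimates. This holds at every point, including the unknown maximizer, however the SP works internally. Two independent fits therefore bracket $f$ with constant probability. Second, the gap between the two fits can be computed everywhere without evaluating $f$. A regression bound makes the gap small on average over the sampling distribution, and we can boost this into a bound at every candidate by sampling more where the gap is large. The whole cost of exploration is then contained in the difficulty of learning $f-r$.

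The reduction converts theorems about supervised learning into regret bounds. It recovers the known rates when the SP is the GP mean, and gives near-minimax regret for deep networks without a neural tangent kernel approximation. It also yields a minimax rate that lies below all sub-Gaussian guarantees, because a nonlinear SP can exploit the shape of the noise. With exact evaluations, the first observation alone gives rates for the randomized prior algorithm of \cite{chen}.

Section \ref{sec:related} discusses earlier work. Section \ref{sec:theory} states the general theory and Section \ref{sec:cookbook} applies it to specific predictors. Section \ref{sec:uq} compares the randomized prior UQ with the GP posterior, and Section \ref{sec:conclusion} concludes. Proofs are in the Appendix.

\section{Related Works}\label{sec:related}

We first review randomized priors (Section \ref{sec:lit1}) and then regret guarantees (Section \ref{sec:lit2}).

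\subsection{Literature on Randomized Priors}\label{sec:lit1}

\textbf{Linear and Infinitely Wide Models}. Randomized priors produce exact posterior samples in Gaussian linear regression \cite{osband} and, suitably modified, for infinitely wide networks \cite{he}. The error made in fitting a prior draw is a conservative estimate of the GP posterior variance \cite{ciosek}, which by itself does not give a confidence interval around a nonlinear predictor. Recently, \cite{zanger} related these constructions to one another at infinite width and identified finite width as an open problem.

\textbf{Exploration}. Regret bounds for perturbed or ensembled networks have been proved through the neural tangent kernel \cite{dai,sun}, and \cite{oliveira} treats randomized regularized parametric models by kernel methods. These analyses use the form of the model and its training objective. We treat the SP as an arbitrary measurable map.

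\subsection{Literature on Regret Guarantees}\label{sec:lit2}

\textbf{GP-Based Methods}. For objectives in a reproducing kernel Hilbert space (RKHS), the best general bound is $\tilde O(\sqrt{T\gamma_T})$ \cite{valko,li}, where $\gamma_T$ is the information gain \cite{srinivas}. For Mat\'ern kernels with Gaussian noise, the minimax regret is $T^{(\nu+d)/(2\nu+d)}$ up to logarithms \cite{scarlett,li}. Without noise, the minimax optimization error is $T^{-\nu/d}$ \cite{bull}. Particular non-GP surrogates, such as local polynomials \cite{liu}, have their own analyses.

\textbf{Reductions to Regression}. The results closest to ours are those of \cite{foster} for online regression and \cite{simchi} for i.i.d.\ regression. They need no structure on $f$ beyond realizability, and they pay a factor $\sqrt N$ for $N$ actions. The factor can be replaced by the root of the dimension of linear action features \cite{zhu}, or controlled through the decision-estimation coefficient by solving a minimax problem over the model class \cite{dec}. Our overhead is logarithmic in $N$, and our only access to the model class is through prior draws. In exchange, the SP must learn $f-r$ in place of $f$.

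\textbf{Borrowed Techniques}. Using a random shift to control an arbitrary black box is the idea behind randomized smoothing \cite{cohen}. Optimism with constant probability is central to the analysis of linear Thompson sampling \cite{abeille}. Bracketing a target by independent, nearly median-unbiased estimates is the principle of HulC \cite{hulc}. Our sampling rule combines boosting \cite{freund}, query by committee \cite{seung} and phased elimination \cite{li}.

\section{Theory of the Reduction}\label{sec:theory}

We maximize a bounded function $f:\X\to\R$, and write $\osc(f)=\sup f-\inf f$. Evaluating at $x$ returns $y=f(x)+\varepsilon$. Given everything that precedes the evaluation, $\varepsilon$ has an unknown law $Q_x$. All maps are assumed measurable.

A \emph{base SP} takes data $\D_n=((x_i,y_i))_{i\le n}$ and returns a function $\hat f(\cdot;\D_n)$, possibly using its own randomness. Any tuning, early stopping or model selection counts as part of the SP. We write $X_n=(x_1,\dots,x_n)$. Following \cite{chen}, we draw a function $r$ from a prior $\RR$, independently of the data, and form
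\[
\hat f^{(r)}(x;\D_n)=r(x)+\hat f(x;\D_n^{(r)}),\qquad \D_n^{(r)}=((x_i,\,y_i-r(x_i)))_{i\le n}.
\]
We call $\hat f^{(r)}$ a \emph{member}. Since $\D_n^{(r)}$ consists of evaluations of $g=f-r$, the error of a member is the regression error of the SP on $g$:
\begin{equation}\label{eq:error}
\hat f^{(r)}(x;\D_n)-f(x)=\hat f(x;\D_n^{(r)})-g(x).
\end{equation}

\subsection{Valid Uncertainty for Every SP}

\begin{assumption}[Sign symmetry]\label{as:sym}
Negating all labels negates the output of the SP in distribution, and every noise law $Q_x$ is symmetric about $0$.
\end{assumption}

Any SP can be made to satisfy the first condition. Draw a fair sign, multiply the labels by it, fit, and multiply the fitted function by the same sign. The second condition allows exact evaluations, heteroscedastic noise and noise without moments. Proposition \ref{prop:asym} removes it for bounded observations.

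\begin{assumption}[$\theta$-masking property of the prior]\label{as:mask}
For every finite tuple $Z$ of points in $\X$, the random vectors $f(Z)-r(Z)$ and $r(Z)-f(Z)$ are within total variation distance $\theta$, where $\theta<1$.
\end{assumption}

Masking says that the perturbation hides the sign of $f$. It does not involve the SP. Every centered GP prior has this property for every $f$ in its RKHS, and scaling the prior up makes $\theta$ as small as desired (Proposition \ref{prop:mask}).

\begin{theorem}[Validity of randomized priors]\label{thm:valid}
Under Assumptions \ref{as:sym} and \ref{as:mask}, fix any $X_n$ and $x$, and let $e=\hat f^{(r)}(x;\D_n)-f(x)$. Then:
\begin{enumerate}
\item $\pr(e\ge0)\ge(1-\theta)/2$ and $\pr(e\le0)\ge(1-\theta)/2$.
\item If $\E e^2<\infty$, then $|\E e|\le\kappa\sqrt{\Var e}$, where $\kappa=\sqrt{\theta/(1-\theta)}$.
\end{enumerate}
Conversely, suppose evaluations are exact and the distance in Assumption \ref{as:mask} equals $\theta'$ for $Z=X_n$. Then there are sign-symmetric SPs for which $\pr(e\ge0)$ is arbitrarily close to $(1-\theta')/2$.
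\end{theorem}

Part 1 is optimism with constant probability. Part 2 says that the spread of the members bounds their bias, whether the bias comes from smoothing, regularization or incomplete training. By the converse, masking is exactly what is needed for part 1 to hold for all SPs.

\subsection{From Prediction Error to Regret}

In round $t$ the optimizer sees a nonempty \emph{menu} $C_t\subset\X$ of at most $N$ points, and evaluates one point $x_t\in C_t$. Each menu is drawn independently of the past from a fixed unknown distribution. The regret is
\[
R_T=\sum_{t=1}^T\Big(\max_{x\in C_t}f(x)-f(x_t)\Big).
\]
A constant menu gives ordinary optimization over a grid. Menus of the form $\{\text{context}\}\times\{\text{actions}\}$ give contextual bandits with an arbitrary context space.

\begin{assumption}[$\rho$-accuracy of SP]\label{as:acc}
For every $n$ and every distribution $\mu$ on $\X$, if $x_1,\dots,x_n$ are i.i.d.\ from $\mu$ and $g=f-r$, then
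\[
\pr\Big(\int|\hat f(x;\D_n^{(r)})-g(x)|\,\mu(dx)>\rho(n)\Big)\le\frac1{100}.
\]
\end{assumption}

The probability is over the points, the noise, $r$ and the randomness of the SP. This is an ordinary distribution-free learning guarantee, with the same distribution for training and testing. It asks nothing about individual points, distribution shift or adaptively collected data.

Our algorithm is as follows. Let $m$ be the smallest odd integer with $m\ge200\ln(3NT^2)$. For any menu $C$, the surviving points are initially $S_0(C)=C$. Phase $k=0,1,2,\dots$ consists of blocks $j=1,\dots,m$, each with three steps.

\begin{enumerate}
\item \emph{Query.} Let $\pi_{k,j}(\cdot\mid C)$ be the distribution on $S_k(C)$ that gives $x$ weight proportional to $2^b$, where $b$ is the number of earlier blocks of this phase that flag $x$ in $C$. For $2^{k+1}$ rounds, evaluate $x_t\sim\pi_{k,j}(\cdot\mid C_t)$.
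\item \emph{Fit.} Fit one member to the first $2^k$ of these observations and one to the other $2^k$, with fresh prior draws and fresh randomness. Let $u_{k,j}$ and $l_{k,j}$ be their pointwise maximum and minimum, and let $w_{k,j}=u_{k,j}-l_{k,j}$.
\item \emph{Flag.} Let $\bar w_{k,j}(C)=\sum_x\pi_{k,j}(x\mid C)\,w_{k,j}(x)$. The block flags $x\in S_k(C)$ in $C$ if $w_{k,j}(x)>40\,\bar w_{k,j}(C)$.
\end{enumerate}

At the end of the phase, let $U_k$ and $L_k$ be the pointwise medians over $j$ of $u_{k,j}$ and $l_{k,j}$, and set
\[
S_{k+1}(C)=\Big\{x\in S_k(C):\ U_k(x)\ge\max_{x'\in S_k(C)}L_k(x')\Big\}.
\]
This set is nonempty because $U_k\ge L_k$. Quantities that depend on $C$ are computed from the stored members when that menu appears. The algorithm stops after $T$ rounds. In the language of PseudoBO, the gap $w_{k,j}$ is the UQ and the sampling rule is a randomized AF.

\begin{theorem}[Optimization reduces to regression]\label{thm:main}
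Suppose Assumptions \ref{as:sym}, \ref{as:mask} and \ref{as:acc} hold, with $\theta\le1/10$. The algorithm fits the SP $O(m\log T)$ times, and
\[
\E R_T\le(2m+1)\osc(f)+c_0\,m\sum_{k\ge0:\ 2^k\le T/(2m)}2^k\rho(2^k)
\]
for an absolute constant $c_0$. In particular, if $\rho(n)=O(n^{-a})$ with $0<a<1$, then
\[
\E R_T=O\big(T^{1-a}\log^a(NT)+\log(NT)\big).
\]
\end{theorem}

Thus the regret per round is of the order of the prediction error at sample size $T/m$. The algorithm is not told $\rho$ or the noise law. It interacts with the prior only by drawing functions from it, and with the SP only by fitting and predicting.

Masking cannot be dropped. Let $f$ be the indicator of one unknown point among $N$, with exact evaluations and $r=0$. The SP that memorizes its data and predicts $0$ elsewhere satisfies Assumption \ref{as:acc} with $\rho(n)=5/n$. Yet when $N\ge2T$, every algorithm has expected regret at least $T/2$ for some such $f$.

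Noise symmetry, in contrast, can be manufactured when evaluations can be repeated.

\begin{proposition}[Asymmetric noise]\label{prop:asym}
Suppose observations lie in $[-1,1]$ and have conditional mean $f(x)$ given the past. Using two evaluations at $x$ on average, one can generate exactly $f(x)+12\zeta$, where $\zeta$ is independent of the past and has density $1/(\pi\cosh z)$. Hence, for a constant menu, Theorem \ref{thm:main} holds for such observations with its bound doubled, provided that Assumption \ref{as:acc} holds for the noise $12\zeta$.
\end{proposition}

\subsection{Rates for the Original Algorithm}

Suppose now that evaluations are exact and that $f$ attains its maximum $Z^*$ on $\X$. The algorithm PseudoBO-RP of \cite{chen} uses all the data at every step. Its SP $\hat f_\RP(x;\D_t)$ and UQ $\hat\sigma_\RP(x;\D_t)$ are the mean and standard deviation of $\hat f^{(r)}(x;\D_t)$. Its AF is the expected improvement
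\[
\mathrm{EI}_t(x)=\E\Big(\hat f_\RP(x;\D_t)+\hat\sigma_\RP(x;\D_t)\,G-\max_{i\le t}f(x_i)\Big)_+,\qquad G\sim N(0,1).
\]
We write $\Phi$ for the distribution function of $G$. For this fully sequential method, the appropriate notion of accuracy is an online one.

\begin{assumption}[Mistake bound of SP]\label{as:mistake}
The root mean square $s(x;X_t)$ of the error \eqref{eq:error} is always finite. For every $\epsilon>0$ and every sequence $x_1,x_2,\dots$, at most $M(\epsilon)$ indices $t\ge1$ satisfy $s(x_{t+1};X_t)>\epsilon$.
\end{assumption}

\begin{theorem}[Rates for PseudoBO-RP]\label{thm:rp}
Suppose evaluations are exact and Assumptions \ref{as:sym}, \ref{as:mask} and \ref{as:mistake} hold. Let $q=\Phi(-\kappa)/2$ and $\epsilon>0$.
\begin{enumerate}
\item If $\mathrm{EI}_t(x_{t+1})\ge\frac12\sup_x\mathrm{EI}_t(x)$ for all $t\ge1$, then for $T>M(\epsilon)$,
\[
Z^*-\max_{t\le T}f(x_t)\le\frac{\kappa+1}{q}\,\epsilon+(1-q)^{T-1-M(\epsilon)}\osc(f).
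\]
\item If instead $x_{t+1}$ maximizes $\hat f_\RP+\beta\hat\sigma_\RP$ with $\beta\ge\kappa$, then at most $M(\epsilon)$ of the points $x_2,x_3,\dots$ have $Z^*-f(x_t)>2\beta\epsilon$.
\end{enumerate}
\end{theorem}

Any $\theta<1$ is allowed here. With a GP prior, part 1 therefore applies to every $f$ in the RKHS, and the algorithm needs no bound on its norm.

\section{A Cookbook of Rates}\label{sec:cookbook}

\subsection{Priors with the Masking Property}

\begin{proposition}[Masking by GP priors]\label{prop:mask}
Let $\RR$ be a centered GP with kernel $\K$ and RKHS $\HH$, and let $f\in\HH$. Then Assumption \ref{as:mask} holds with $\theta=2\Phi(\|f\|_\HH)-1$. In particular, $\theta\le1/10$ if $\|f\|_\HH\le1/8$.
\end{proposition}

If only $\|f\|_\HH\le B$ is known, we multiply the prior draws by $8B$. So we take $\|f\|_\HH\le1/8$ in the rest of this section.

By the \emph{Mat\'ern setting} we mean that $\X=[0,1]^d$ and $\K$ is a Mat\'ern kernel of smoothness $\nu>0$. We use the following standard facts (see \cite{bull,vz11}). The space $\HH$ is the Sobolev space of order $\nu+d/2$. For $\alpha<\nu$, it embeds continuously in the H\"older space $C^\alpha$, and $\E\|r\|_{C^\alpha}^2<\infty$. In particular, some grid of size polynomial in $T$ contains a point within $1/T$ of the optimal value. We use this grid as the constant menu. Then $m=O(\log T)$, and regret may be measured against the maximum over the whole cube. Constants may depend on the kernel, $d$ and the parameters of the SP, but not on $f$ or $T$. Each SP is symmetrized by a random sign where necessary.

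\subsection{SP with $\rho$-Accuracy}

We first check that the reduction recovers the rate of \cite{valko,li}. Let $\gamma_T=\sup_{X_T}\frac12\ln\det(I+\K(X_T,X_T))$.

\begin{proposition}[GP mean]\label{prop:gp}
Suppose $\K(x,x)\le1$ and the noise is symmetric with variance at most $1$. If the SP is the GP posterior mean with unit noise variance, then $\E R_T=O(\sqrt{T\gamma_T\log(NT)}+\log(NT))$.
\end{proposition}

The next two SPs do not use the kernel. The first is the local regression favored in \cite{chen}.

\begin{proposition}[Local regression]\label{prop:lr}
In the Mat\'ern setting with $\nu<1$, suppose the noise is symmetric with variance at most $1$. Let the SP average the labels within distance $n^{-1/(2\nu+d)}$, and return $0$ if there are none. Then
\[
\E R_T=O\big(T^{\frac{\nu+d}{2\nu+d}}(\log T)^{\frac{\nu}{2\nu+d}}\big).
\]
\end{proposition}

\begin{proposition}[Deep ReLU networks]\label{prop:nn}
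In the Mat\'ern setting with standard normal noise, fix $0<\alpha<\nu$. Let the SP be a least squares fit over the sparse ReLU networks of \cite{sh}, with depth of order $\log n$ and with order $n^{d/(2\alpha+d)}\log n$ nonzero weights. Then
\[
\E R_T=O\big(T^{\frac{\alpha+d}{2\alpha+d}}\log^2T\big).
\]
\end{proposition}

The lower bound for Gaussian noise is $\Omega(T^{(\nu+d)/(2\nu+d)})$ \cite{scarlett}. Proposition \ref{prop:lr} matches its exponent, and Proposition \ref{prop:nn} comes arbitrarily close. The networks have fewer nonzero weights than observations, and all layers are fitted. The only fact used about them is their published risk bound.

The same lower bound limits every guarantee that treats the noise merely as sub-Gaussian. A nonlinear SP can do better when more is known.

\begin{theorem}[Minimax regret under uniform noise]\label{thm:unif}
In the Mat\'ern setting with any $\nu>0$, let the noise be uniform on $[-1,1]$. There is an SP for which
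\[
\E R_T=O\big(T^{\frac d{\nu+d}}(\log T)^{\frac\nu{\nu+d}}\big).
\]
Every algorithm has $\E R_T=\Omega(T^{d/(\nu+d)})$ for some $f$ with $\|f\|_\HH\le1/8$.
\end{theorem}

For $\nu=5/2$ and $d=2$, the exponent falls from $9/14$ to $4/9$. Fast rates for regression with such irregular noise are known \cite{jirak}, and the reduction carries them over to optimization with no change to the algorithm.

\subsection{SP with Mistake Bounds}

Call an SP an \emph{$\alpha$-stable interpolator} if, given exact values of any $g\in C^\alpha$, it returns an interpolant with $C^\alpha$ norm at most $L\|g\|_{C^\alpha}$, for a fixed $L$. For $\alpha=1$ this is a scale-invariant form of the condition on over-parameterized networks in \cite{chen}.

\begin{proposition}[Interpolating SPs]\label{prop:interp}
In the Mat\'ern setting with exact evaluations, run PseudoBO-RP as in part 1 of Theorem \ref{thm:rp}. Then $Z^*-\max_{t\le T}f(x_t)$ is
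\begin{enumerate}
\item $O(T^{-\nu/d})$ if $\nu<1$ and the base SP is the nearest neighbor predictor;
\item $O((T/\log T)^{-\alpha/d})$ if $0<\alpha<\nu$ and the base SP is any $\alpha$-stable interpolator.
\end{enumerate}
\end{proposition}

The first rate is minimax optimal \cite{bull}, and the second approaches the minimax exponent for every $\nu$.

\section{The Quality of the UQ}\label{sec:uq}

We return to the question in \cite{chen} of how the randomized prior UQ compares with the GP posterior. In this section evaluations are exact and $X_n$ is fixed. Let $\hat f_\GP$ and $\hat\sigma_\GP$ denote the GP posterior mean and standard deviation.

\begin{proposition}[Comparison with the GP posterior]\label{prop:compare}
If $\RR$ is a centered GP, then for every SP with square-integrable members,
\[
\hat\sigma_\RP^2(x;\D_n)=\hat\sigma_\GP^2(x;\D_n)+\Var\big[\hat f(x;\D_n^{(r)})-\hat f_\GP(x;\D_n^{(r)})\big].
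\]
\end{proposition}

So the GP posterior is the narrowest randomized prior UQ, and another SP pays exactly the variance of its disagreement with the GP mean.

The finite random networks used as priors in \cite{chen} need not mask a given objective. An average-case guarantee nevertheless holds for every prior.

\begin{proposition}[Spread dominates error]\label{prop:convex}
Let $f$ and $r$ be independent draws from an arbitrary prior, and let the SP be sign-symmetric. Restrict functions to a finite set of test points, on which the error \eqref{eq:error} is assumed integrable. Then for every real-valued convex function $\Psi$,
\[
\E\,\Psi\big(f-\hat f_\RP\big)\le\E\,\Psi\big(\hat f^{(r)}-\hat f_\RP\big).
\]
\end{proposition}

In particular, the expected variance of the members is at least the mean squared error of their average, and the same comparison holds for the maximum error over the test points.

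\section{Conclusion and Future Works}\label{sec:conclusion}

A prior that masks the objective makes the randomized prior UQ valid for every SP. As a result, i.i.d.\ learning guarantees become regret bounds for noisy optimization, and online learning guarantees become convergence rates for noise-free PseudoBO-RP. The prior determines which objectives are covered, and the SP determines how fast they are optimized.

Several limitations remain. Our constants are large, and we make no empirical claims. Theorem \ref{thm:main} needs a bound on the RKHS norm to scale the prior, and it fits each member to a separate batch. Theorem \ref{thm:rp} uses all the data, but assumes exact evaluations and exact ensemble moments. A natural next step is a noisy algorithm that keeps one small ensemble throughout. Another is reinforcement learning, where the regression noise is asymmetric and evaluations cannot be repeated at will.

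\appendix
\section{Appendix: Proofs}

We write $a\lesssim b$ for $a=O(b)$.

\subsection{Proof of Theorem \ref{thm:valid}}
\begin{proof}
For $v\in\R^{n+1}$, define the random variable
\[
e(v)=\hat f\big(x;((x_i,v_i+\varepsilon_i))_{i\le n}\big)-v_{n+1},
\]
whose randomness comes from the noise and the SP. The noise vector is symmetric and the SP is sign-symmetric, so $e(-v)$ has the law of $-e(v)$. Let $V=(g(x_1),\dots,g(x_n),g(x))$, which is independent of the noise and of the randomness of the SP. By \eqref{eq:error}, $e=e(V)$, and so $-e$ has the law of $e(-V)$. Applying the same random map cannot increase total variation. Hence
\[
\TV(e,-e)\le\TV(V,-V)\le\theta.
\]
It follows that $\pr(e\ge0)\ge\pr(e\le0)-\theta\ge1-\pr(e\ge0)-\theta$. The same holds with the signs reversed, which proves part 1.

For part 2, let $P$ and $P'$ be the laws of $e$ and $-e$. Put $\bar P=(P+P')/2$ and $\psi=dP/d\bar P-1$. Then $\bar P$ is symmetric, $\psi$ can be taken odd, $|\psi|\le1$, and $\int|\psi|\,d\bar P=\TV(P,P')\le\theta$. By Cauchy--Schwarz,
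\[
(\E e)^2=\Big(\int z\psi(z)\,\bar P(dz)\Big)^2\le\int z^2\,\bar P(dz)\int\psi^2\,d\bar P\le\theta\,\E e^2 .
\]
Substituting $\E e^2=(\E e)^2+\Var e$ gives the claim.

For the converse, define $\bar P$ and $\psi$ in the same way from the laws of $\pm g(X_n)$. Given a label vector $y$, let the SP output the constant $-b\,\mathrm{sign}\,\psi(y)$, with a fair random sign if $\psi(y)=0$. This SP is sign-symmetric. The expected value of the sign is $\int\mathrm{sign}(\psi)(1+\psi)\,d\bar P=\theta'$. As $b\to\infty$, $\pr(e\ge0)$ tends to the probability that the sign is $-1$, which is $(1-\theta')/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
In the first three steps we fix a completed phase $k$ and a deterministic menu $C$, and drop the index $k$ from the block quantities.

\emph{Step 1: Most blocks bound $f$ on each side.} Condition on everything before block $j$. The rule $\pi_j$ is then fixed, so the points queried in the block are i.i.d.\ with law $\mu_j=\E_{C'}[\pi_j(\cdot\mid C')]$, where $C'$ is a fresh menu. The two members are conditionally independent. Applying Theorem \ref{thm:valid} given their design points, we obtain for every fixed $x$
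\[
\pr\big(u_j(x)\ge f(x)\mid\text{past}\big)\ge1-0.55^2>0.69,
\]
and likewise for the event $l_j(x)\le f(x)$.

Call block $j$ \emph{accurate} if $\int w_j\,d\mu_j\le2\rho(2^k)$. By \eqref{eq:error}, Assumption \ref{as:acc} and the triangle inequality, this has conditional probability at least $0.98$.

Let $\mathcal G_k(C)$ be the event that at most $0.07m$ blocks are inaccurate and that, for every $x\in C$,
\[
\#\{j:u_j(x)\ge f(x)\}\ge0.64m,\qquad \#\{j:l_j(x)\le f(x)\}\ge0.64m .
\]
By the Azuma--Hoeffding inequality, each of these at most $2N+1$ conditions fails with probability at most $\exp(-2m\cdot0.05^2)$. Therefore
\begin{equation}\label{eq:bad}
\pr(\mathcal G_k(C)^c)\le3Ne^{-m/200}\le T^{-2}.
\end{equation}
On $\mathcal G_k(C)$, the medians satisfy $L_k\le f\le U_k$ on $C$.

\emph{Step 2: No point is flagged often.} By Markov's inequality, the points flagged by block $j$ have $\pi_j(\cdot\mid C)$-mass at most $1/40$. The total unnormalized weight on $S_k(C)$ starts at most $N$, and so grows by a factor of at most $41/40$ per block. A point flagged $b$ times has weight $2^b$. Since $\ln N\le m/200$,
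\[
b\le\log_2N+m\log_2(41/40)\le0.008m+0.036m<0.05m .
\]

\emph{Step 3: The bounds are tight at every surviving point.} Define
\[
W_k(C)=\frac1m\sum_{j\text{ accurate}}\bar w_j(C).
\]
At most $0.01m$ accurate blocks have $\bar w_j(C)>100W_k(C)$. Suppose $\mathcal G_k(C)$ holds and $x\in S_k(C)$. Then at least $(0.64-0.07-0.05-0.01)m=0.51m$ blocks have all four of the following properties: $l_j(x)\le f(x)$, the block is accurate, it does not flag $x$, and $\bar w_j(C)\le100W_k(C)$. For each of them,
\[
u_j(x)=l_j(x)+w_j(x)\le f(x)+4000W_k(C).
\]
The median obeys the same bound. The symmetric argument applies to $L_k$, so on $S_k(C)$ we have
\begin{equation}\label{eq:band}
f-4000W_k(C)\le L_k\le f\le U_k\le f+4000W_k(C).
\end{equation}

\emph{Step 4: Summing the regret.} Let $x^*$ maximize $f$ on $C$, and suppose $\mathcal G_0(C),\dots,\mathcal G_k(C)$ all hold. For $i\le k$ and $x'\in C$ we have $U_i(x^*)\ge f(x^*)\ge f(x')\ge L_i(x')$, so $x^*$ survives these phases. Every $x\in S_{k+1}(C)$ thus satisfies $U_k(x)\ge L_k(x^*)$, and \eqref{eq:band} gives
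\[
f(x^*)-f(x)\le8000W_k(C).
\]

Now let $t$ be a round of phase $k+1$. The menu $C_t$ is independent of phases $0,\dots,k$. By \eqref{eq:bad} and $k+1\le T$, the events $\mathcal G_i(C_t)$, $i\le k$, all hold except with probability $1/T$. Moreover, given those phases, the mean of $\bar w_j(C_t)$ is $\int w_j\,d\mu_j$. By the definition of an accurate block, $\E W_k(C_t)\le2\rho(2^k)$. So the expected regret of round $t$ is at most
\[
16000\rho(2^k)+\osc(f)/T.
\]

Phase $0$ has $2m$ rounds. Phase $k+1$ has at most $4m2^k$ rounds and is reached only if $2m2^k\le T$. Summing proves the bound with $c_0=64000$. There are $O(\log T)$ phases, with $2m$ fits each. For $\rho(n)=O(n^{-a})$ the sum is geometric, and the second term of the bound is $O(m(T/m)^{1-a})$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:asym}}
\begin{proof}
The construction is in the spirit of Bernoulli factories \cite{keane}. Let $p(z)=1/(\pi\cosh z)$ and expand
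\[
\frac{p(z-v)}{p(z)}=\frac1{\cosh v-\tanh z\,\sinh v}=1+\sum_{j\ge1}a_j(z)v^j .
\]
For complex $|v|\le1/2$, the denominator is within $e^{1/2}-1<2/3$ of $1$. Cauchy's estimate gives $|a_j(z)|\le3\cdot2^j$. Since $p(\cdot-v)$ integrates to $1$ for real $v$, we have $\int a_jp=0$ for all $j\ge1$.

Draw $J$ with $\pr(J=j)=2^{-j}$ for $j\ge1$, and take $J$ evaluations $y_1,\dots,y_J$ at $x$. Then draw $Y$ from
\[
p(z)\big(1+6^{-J}y_1\cdots y_J\,a_J(z)\big).
\]
This is a probability density because $6^{-j}|a_j|\le1$. By iterated conditioning, $\E[y_1\cdots y_J\mid J,\text{past}]=f(x)^J$. So, given the past, $Y$ has density
\[
p(z)\Big(1+\sum_{j\ge1}a_j(z)(f(x)/12)^j\Big)=p\big(z-f(x)/12\big).
\]
We output $12Y$.

Running the algorithm for $T$ such compound rounds uses at least $T$ evaluations. Each $J$ has mean $2$ and is independent of the chosen point. Hence the expected regret of the first $T$ evaluations is at most twice the bound in Theorem \ref{thm:main}.
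\end{proof}

\subsection{Proof of Theorem \ref{thm:rp}}
\begin{proof}
Write $\mu_t=\hat f_\RP(\cdot;\D_t)$ and $\sigma_t=\hat\sigma_\RP(\cdot;\D_t)$. With exact evaluations, Theorem \ref{thm:valid} gives
\[
|\mu_t(x)-f(x)|\le\kappa\sigma_t(x)
\]
for every design and every $x$. This inequality is deterministic, so adaptive selection does not affect it. Also $\sigma_t(x)\le s(x;X_t)$, so $\sigma_t(x_{t+1})>\epsilon$ for at most $M(\epsilon)$ indices $t$.

For part 2, we have $Z^*\le\mu_t(x_{t+1})+\beta\sigma_t(x_{t+1})\le f(x_{t+1})+2\beta\sigma_t(x_{t+1})$, and the claim follows.

For part 1, we bound EI from both sides, as in \cite{bull}. Let $\Delta_t=Z^*-\max_{i\le t}f(x_i)$. At a maximizer $x^*$ of $f$, the improvement is at least $\Delta_t$ whenever $G\ge\kappa$. Thus $\mathrm{EI}_t(x^*)\ge2q\Delta_t$. On the other hand,
\[
\mathrm{EI}_t(x_{t+1})\le\Big(f(x_{t+1})-\max_{i\le t}f(x_i)\Big)_++(\kappa+1)\sigma_t(x_{t+1})=\Delta_t-\Delta_{t+1}+(\kappa+1)\sigma_t(x_{t+1}).
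\]
The selection rule therefore gives
\[
\Delta_{t+1}\le(1-q)\Delta_t+(\kappa+1)\sigma_t(x_{t+1}).
\]
The quantity $(\Delta_t-(\kappa+1)\epsilon/q)_+$ is at most $\osc(f)$ and never increases. It contracts by the factor $1-q$ whenever $\sigma_t(x_{t+1})\le\epsilon$, which happens for at least $T-1-M(\epsilon)$ indices $t<T$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:mask}}
\begin{proof}
The two vectors have laws $N(\pm f(Z),\K(Z,Z))$. Since $f\in\HH$, the vector $f(Z)$ lies in the range of $\K(Z,Z)$. The number $b=(f(Z)^\top\K(Z,Z)^+f(Z))^{1/2}$ is the smallest RKHS norm of an interpolant of $f$ on $Z$, so $b\le\|f\|_\HH$. The total variation distance equals that between $N(b,1)$ and $N(-b,1)$, which is $2\Phi(b)-1\le b\sqrt{2/\pi}$. For $b\le1/8$ this is less than $1/10$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:gp}}
\begin{proof}
The prediction at $x$ is $\sum_ia_iy_i$ with $a=(\K(X_n,X_n)+I)^{-1}\K(X_n,x)$. The posterior variance is
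\[
v_n(x)=\Big\|\K(x,\cdot)-\sum_ia_i\K(x_i,\cdot)\Big\|_\HH^2+\|a\|^2 .
\]
The mean square of \eqref{eq:error} is a sum of contributions from $f$, from $r$ and from the noise, and is at most $(1+\|f\|_\HH^2)v_n(x)\le2v_n(x)$. Let $x,x_1,\dots,x_n$ be i.i.d.\ from $\mu$. Posterior variances decrease with more data and lie in $[0,1]$, so
\[
n\,\E v_n(x)\le\sum_{t<n}\E v_t(x_{t+1})\le\frac1{\ln2}\,\E\sum_{t<n}\ln(1+v_t(x_{t+1}))\le\frac{2\gamma_n}{\ln2}.
\]
The last step uses the identity $\sum_{t<n}\ln(1+v_t(x_{t+1}))=\ln\det(I+\K(X_n,X_n))$ \cite{srinivas}. By the Jensen and Markov inequalities, Assumption \ref{as:acc} holds with $\rho(n)\lesssim\sqrt{\gamma_n/n}$. Now apply Theorem \ref{thm:main} and $\gamma_n\le\gamma_T$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lr}}
\begin{proof}
We follow the classical calculation in \cite[Chapter 5]{gkkw}. For $\nu<1$,
\begin{equation}\label{eq:incr}
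\E(g(x)-g(x'))^2\le(1+\|f\|_\HH^2)\,\|\K(x,\cdot)-\K(x',\cdot)\|_\HH^2\lesssim\|x-x'\|^{2\nu}.
\end{equation}
Let $h$ be the bandwidth and $n_x$ the number of sample points in the ball $B(x,h)$. Given the design, the mean squared error at $x$ is $O(h^{2\nu}+1/(n_x+1))$, including when $n_x=0$. Since $n_x$ is binomial, $\E[1/(n_x+1)]\le1/(n\mu(B(x,h)))$. Partitioning $\X$ into $O(h^{-d})$ cells of diameter at most $h$ shows that
\[
\int\frac{\mu(dx)}{\mu(B(x,h))}\lesssim h^{-d}.
\]
The integrated mean squared error is therefore $O(h^{2\nu}+1/(nh^d))$, uniformly in $\mu$. By the Jensen and Markov inequalities, $\rho(n)\lesssim n^{-\nu/(2\nu+d)}$, and Theorem \ref{thm:main} applies.
\end{proof}

\subsection{Proof of Proposition \ref{prop:nn}}
\begin{proof}
We use Corollary 1 of \cite{sh} for a single H\"older function. It states that, for each $F\ge1$, least squares over a network class of the stated size, with outputs bounded by $F$, satisfies
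\[
\E\int(\hat f-g)^2\,d\mu\lesssim n^{-2\alpha/(2\alpha+d)}\log^3n
\]
whenever $\|g\|_{C^\alpha}\le F$, the design is i.i.d.\ from $\mu$ on $[0,1]^d$, and the noise is standard normal. The constant does not depend on $g$ or $\mu$. For $n$ below a fixed threshold we use the zero network.

Choose $F$ so that $\|f-r\|_{C^\alpha}\le F$ with probability at least $0.995$, uniformly over $\|f\|_\HH\le1/8$. Given such an $r$, the risk bound applies to both $g$ and $-g$, and hence to the symmetrized SP. By the Jensen and Markov inequalities, the $L^1(\mu)$ error is at most $200$ times the square root of the risk bound, with conditional probability at least $0.995$. So Assumption \ref{as:acc} holds with
\[
\rho(n)\lesssim n^{-\alpha/(2\alpha+d)}\log^{3/2}(n+1).
\]
Theorem \ref{thm:main} gives the claim, since $m=O(\log T)$ and $\alpha/(2\alpha+d)<1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:unif}}
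\begin{proof}
\emph{Upper bound.} We use two published facts. First, the Mat\'ern process satisfies $-\ln\pr(\|r\|_\infty<\eta)\lesssim\eta^{-d/\nu}$ for $\eta\le1$ \cite[Lemma 3]{vz11}. Second, if $-\ln\pr(\|r\|_\infty<\eta)\le a$, where $a\ge1$ and $a/\eta^2$ is an integer, then some set $A$ with $\pr(r\notin A)\le e^{-2a}$ can be covered by $e^{12a}$ sup-norm balls of radius $3\eta$ \cite[Theorem 2.1]{vz08}. For this set, the Cameron--Martin formula and Cauchy--Schwarz give
\[
\pr(f-r\notin A)\le e^{\|f\|_\HH^2/2}e^{-a}.
\]

Put $\eta=n^{-\nu/(\nu+d)}$, so that $\eta^{-d/\nu}=n\eta\ge1$. Apply these facts at radius $\eta/3$, with $a\ge6$ of order $n\eta$. We obtain a finite set $\mathcal N$ of functions, not depending on $f$, with $\ln|\mathcal N|\lesssim n\eta$, such that $g=f-r$ is within $\eta$ of $\mathcal N$ except with probability $0.003$. Choose a constant $F$ with $\pr(\|g\|_\infty>F)\le0.003$ for all admissible $f$, and delete from $\mathcal N$ the functions of norm greater than $F+1$.

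The SP returns the first $g'\in\mathcal N$ that is within $1+\eta$ of every label, or $0$ if there is none. Condition on a $g$ with $\|g\|_\infty\le F$ that is within $\eta$ of the original set $\mathcal N$. Its approximant has not been deleted and passes the test. Any $g'\in\mathcal N$ is rejected by an observation at $x$ with probability
\[
\min\Big\{1,\frac{(|g'(x)-g(x)|-\eta)_+}2\Big\}\ge\frac{|g'(x)-g(x)|-\eta}{2F+2}.
\]
So $g'$ passes all $n$ tests with probability at most
\[
\exp\Big(-\frac{n(\|g'-g\|_{L^1(\mu)}-\eta)}{2F+2}\Big).
\]
By a union bound, except with probability $0.001$, every passing $g'$ satisfies
\[
\|g'-g\|_{L^1(\mu)}\le\eta+\frac{(2F+2)\ln(1000|\mathcal N|)}n\lesssim\eta .
\]
The argument applies equally to $-g$, and hence to the symmetrized SP. Thus Assumption \ref{as:acc} holds with $\rho(n)\lesssim n^{-\nu/(\nu+d)}$, and Theorem \ref{thm:main} gives the upper bound.

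\emph{Lower bound.} We use the bump construction of \cite{bull,scarlett}. Let $1/h=\lceil\max\{8,T^{1/(\nu+d)}\}\rceil$ and partition $\X$ into $h^{-d}$ cubes of side $h$. A fixed smooth bump rescaled to width $h$ has Sobolev norm $O(h^{-\nu})$ at order $\nu+d/2$. So, for a small constant $c\le1/2$, the interior of each cube supports a nonnegative function with maximum $\Delta=ch^\nu$ and RKHS norm at most $1/8$.

Run the given algorithm on the objective $0$. Some cube receives at most $Th^d$ queries in expectation. Let $f$ be the bump on that cube, and couple the runs on $0$ and on $f$. Uniform laws on intervals of length $2$ whose centers differ by at most $\Delta$ are within total variation $\Delta/2$. Hence the runs separate with probability at most $Th^d\Delta/2\le1/4$. By Markov's inequality, the run on $0$ makes more than $T/2$ queries in the cube with probability at most $2h^d\le1/4$. So with probability at least $1/2$, the run on $f$ makes at least $T/2$ queries outside the cube. Therefore
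\[
\E R_T\ge\Delta T/4=\Omega(T^{d/(\nu+d)}).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:interp}}
\begin{proof}
For the nearest neighbor predictor, \eqref{eq:incr} gives $s(x;X_t)\lesssim\min_{i\le t}\|x-x_i\|^\nu$. The points at which $s>\epsilon$ are therefore $\Omega(\epsilon^{1/\nu})$-separated, so $M(\epsilon)\lesssim\epsilon^{-d/\nu}$ for small $\epsilon$.

For an $\alpha$-stable interpolator, the error \eqref{eq:error} vanishes on $X_t$ and has $C^\alpha$ norm at most $(L+1)\|g\|_{C^\alpha}$. Since $\E\|g\|_{C^\alpha}^2<\infty$,
\[
s(x;X_t)\lesssim\omega_t(x):=\sup\{|u(x)|:\ \|u\|_{C^\alpha}\le1,\ u=0\text{ on }X_t\}.
\]
We count the large values of $\omega_t(x_{t+1})$ with a barycentric spanner \cite{ak}. Partition $\X$ into cubes of side $h\le1/2$ and fix one, with lowest corner $z$. Let $\phi(x)\in[0,1]^D$ list the monomials in $(x-z)/h$ of degree less than $\alpha$. By Taylor's theorem, every $u$ with $\|u\|_{C^\alpha}\le1$ satisfies $u=c_u^\top\phi+O(h^\alpha)$ on the cube, with $\|c_u\|_\infty\lesssim1$.

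Maintain a basis $b_1,\dots,b_D$ of $\R^D$, initially $h^\alpha$ times the standard basis. When a point $x_{t+1}$ falls in the cube, write $\phi(x_{t+1})=\sum_ia_ib_i$. If some $|a_i|>2$, replace one such $b_i$ by $\phi(x_{t+1})$. A replacement at least doubles the absolute determinant, which starts at $h^{\alpha D}$ and never exceeds $D^{D/2}$. So there are $O(\log(1/h))$ replacements in the cube.

Suppose $x_{t+1}$ causes no replacement. Each $b_i$ is either an initial vector or $\phi$ of an earlier point in the cube. Hence $|c_u^\top b_i|\lesssim h^\alpha$ for every $u$ in the definition of $\omega_t$. As all $|a_i|\le2$, we get $\omega_t(x_{t+1})\lesssim h^\alpha$. Summing over cubes, with $h$ of order $\epsilon^{1/\alpha}$, gives $M(\epsilon)\lesssim\epsilon^{-d/\alpha}\log(1/\epsilon)$ for small $\epsilon$.

Finally, take $\epsilon$ to be a large constant times $T^{-\nu/d}$ in the first case and $(T/\log T)^{-\alpha/d}$ in the second. Then $M(\epsilon)\le T/2$ for large $T$, and Theorem \ref{thm:rp} bounds the error by $O(\epsilon)$ plus a term exponentially small in $T$.
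\end{proof}

\subsection{Proof of Proposition \ref{prop:compare}}
\begin{proof}
We use the pathwise form of Gaussian conditioning \cite{wilson}. The residual $r^\perp(x)=r(x)-\E[r(x)\mid r(X_n)]$ is independent of $r(X_n)$ and has variance $\hat\sigma_\GP^2(x;\D_n)$. Since $\hat f_\GP$ is linear in the labels,
\[
\hat f^{(r)}(x;\D_n)=\hat f_\GP(x;\D_n)+r^\perp(x)+\big[\hat f(x;\D_n^{(r)})-\hat f_\GP(x;\D_n^{(r)})\big].
\]
The first term is deterministic. The last depends only on $r(X_n)$ and the randomness of the SP, so it is independent of the second. Taking variances completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:convex}}
\begin{proof}
Let $e=\hat f^{(r)}-f$ and $b(f)=\E[e\mid f]=\hat f_\RP-f$. Exchanging $f$ and $r$ negates $g$. By \eqref{eq:error} and sign symmetry, $(f,r,e)$ therefore has the same law as $(r,f,-e)$. Consequently $\E[e\mid r]=-b(r)$ and $\E b(f)=0$. Since $f$ and $r$ are independent,
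\[
\E\big[\hat f^{(r)}-\hat f_\RP\mid r\big]=\E[e-b(f)\mid r]=-b(r).
\]
The right side has the same law as $-b(f)=f-\hat f_\RP$. The claim follows from the conditional Jensen inequality.
\end{proof}

\end{document}
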